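# Eliminating Quantifiers of Both Polarities in Weighted Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted assertion language wHeyLo of Ahrens, Rode, Schröer, and Katoen has infimum and supremum quantifiers. Their elimination procedure removes a quantifier only if its polarity matches the proof goal, and it assumes that the module operations preserve binary meets and joins. We strengthen their theorem in both respects.

We weaken the assumptions to *$k$-tameness*, which covers all finite modules and matrices acting on vectors of expectations. Over the probability, counting, tropical, and finite modules, we enlarge the completely eliminable fragment: its atoms may be any formulas in which no bound variable occurs under a further quantifier. Nonlinear arithmetic and polynomial exponents are allowed. Over formal languages, an atom may be a single quantifier of either polarity whose body has regular constants and only powers of fixed words.

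Consequently, for quantifier-free annotations, the verification conditions of all their proof rules become quantifier-free in all seven of their instances. This now includes $\omega$-invariants, which over languages must obey the restriction above. For probabilities and counting, no algorithm handles one more level of nesting. We prove no polynomial size bound for the new cases.

## 1 Introduction

Weighted programs [3] describe expected costs, optimal costs, provenance, and trace languages in a single syntax. Ahrens et al. [1] developed a deductive verification framework for them that extends the probabilistic verifier Caesar [15]. Its verification conditions are formulas of the logic wHeyLo, whose quantifiers denote infima and suprema. SMT solvers have no direct support for such quantifiers. Which of them can be removed?

*Quantifiers and Polarity.* A formula $\inf_x\varphi$ is valid exactly when $\varphi$ is valid. The procedure of [1, Theorems 7.2 and 7.3] therefore removes the quantifiers that can be moved to the front as infima, and dually for covalidity. To move them past addition and scalar multiplication, it assumes that these operations preserve binary meets and joins.

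*Goals of this Paper.* Two kinds of verification conditions remain out of reach. First, the rule for $\omega$-invariants produces conditions such as $\rho\to\sup_n I(n)$, where the quantifier has the wrong polarity. Among the rules of [1], it is the only one that gives lower bounds on weakest preweightings of loops beyond a fixed unrolling. Second, the preservation assumptions fail for matrix weights, and the procedure is then unsound. We address both.

*Overview of Our Approach.* We change the polarity of a quantifier. For numeric weights, we cut $\mathbb N$ into a bounded number of intervals on which the quantified formula is monotone. The cut points depend on the state, but a quantifier-free formula can check them. The supremum is determined by the values at the cut points and by one limit. As all correct choices of cut points give the same result, they may be bound by either quantifier. For languages, we first reduce to quantifiers over truth values. To weaken the algebraic assumptions, we use several copies of a quantified formula.

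*Contributions.*

- We give a procedure that is sound for all $k$-tame modules and complete on a larger fragment (Theorem 3.5). The theorems of [1] are the case $k=1$ with quantifier-free atoms.
- We obtain complete elimination for all proof rules of [1] with quantifier-free annotations. Over languages, the $\omega$-invariants must have regular constants and only powers of fixed words (Corollary 3.6).
- We show that tameness, the nesting restriction, and the restriction on powers are each needed, in the senses stated in Section 6.

## 2 Weighted Assertions and Prenexing

We recall the setting of [1].

### 2.1 Monoid-Modules

A *module* is a commutative monoid $(W,\oplus,0)$ on which a monoid $(M,\odot,1)$ acts by endomorphisms $v\otimes(\cdot)$. It is ordered by $p\sqsubseteq q$ iff $p\oplus r=q$ for some $r$. We call the monotone maps $v\otimes(\cdot)$ and $c\oplus(\cdot)$ *basic*. The standing assumptions of [1] apply throughout:

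- The order is a bounded lattice with operations $\to$ and $\leftarrow$ such that $p\sqcap r\sqsubseteq q$ iff $r\sqsubseteq(p\to q)$, and $q\sqsubseteq p\sqcup r$ iff $(p\leftarrow q)\sqsubseteq r$.
- Countable suprema and infima exist. Basic maps preserve suprema of ascending sequences and infima of descending sequences.

Three of the seven instances in [1] are finite: Booleans, clearance levels, and Why provenance. The others are:

| Instance | $W$ | $\oplus$ | $M$ | $\otimes$ | $\sqsubseteq$ |
|---|---|---|---|---|---|
| prob | $[0,\infty]$ | $+$ | $[0,\infty)$ | $\cdot$ | $\le$ |
| nats | $\mathbb N\cup\{\infty\}$ | $+$ | $\mathbb N$ | $\cdot$ | $\le$ |
| trop | $\mathbb N\cup\{\infty\}$ | $\min$ | $\mathbb N\cup\{\infty\}$ | $+$ | $\ge$ |
| lang | $2^{\Gamma^\infty}$ | $\cup$ | $\Gamma^*$ | prefixing | $\subseteq$ |

Here $0\cdot\infty=0$, and $\Gamma^\infty$ is the set of finite and infinite words over a finite nonempty alphabet. We call prob, nats, and trop *numeric*. In these modules, $p\to q$ is $\top$ if $p\sqsubseteq q$ and is $q$ otherwise. Dually, $p\leftarrow q$ is $\bot$ if $q\sqsubseteq p$ and is $q$ otherwise.

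### 2.2 Syntax and Semantics of wHeyLo

States map variables to natural numbers. For $n\in\mathbb N$, $v\in M$, $w\in W$, and $\star\in\{\oplus,\sqcap,\sqcup,\to,\leftarrow\}$, the syntax is

$$
\begin{aligned}
a&::=n\mid x\mid a+a\mid a\cdot a\mid a\mathbin{\dot-}a, \qquad\qquad b::=a<a\mid\neg b\mid b\wedge b,\\
m&::=v\mid m\odot m\mid\langle b\rangle\cdot m\mid m^a,\\
\varphi&::=w\mid{?}(b)\mid a\cdot\varphi\mid m\otimes\varphi\mid\varphi\star\varphi\mid\triangle\varphi\mid\nabla\varphi\mid\inf\nolimits_x\varphi\mid\sup\nolimits_x\varphi .
\end{aligned}
$$

Subtraction is truncated at zero. The expression $\langle b\rangle\cdot m$ is $m$ if $b$ holds and is the unit of $M$ otherwise. The formula $a\cdot\varphi$ is the $a$-fold sum of $\varphi$. The formulas ${?}(b)$, $\triangle\varphi$, and $\nabla\varphi$ are $\top$ when, respectively, $b$ holds, $\varphi=\top$, and $\varphi\ne\bot$. Otherwise they are $\bot$.

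We write $\equiv$ for equality in all states, and $Q$ for either quantifier. A formula is *valid* if it is always $\top$, *covalid* if it is always $\bot$, and *crisp* if it takes no other values than these two. We put $[\varphi\sqsubseteq\psi]=\triangle(\varphi\to\psi)$ and define $[\varphi=\psi]$ accordingly. Boolean combinations of crisp formulas and case distinctions on them need no quantifiers. The symbols $\bigwedge$ and $\bigvee$ abbreviate *finite* meets and joins.

**Lemma 2.1 (Prenexing and Stripping [1, Section 7.2]).** *Let $x$ not be free in $\psi$, and let $\star\in\{\sqcap,\sqcup\}$. In every module,*

$$
\begin{aligned}
(\inf\nolimits_x\varphi)\star\psi&\equiv\inf\nolimits_x(\varphi\star\psi), &
\triangle\inf\nolimits_x\varphi&\equiv\inf\nolimits_x\triangle\varphi,\\
\psi\to\inf\nolimits_x\varphi&\equiv\inf\nolimits_x(\psi\to\varphi), &
(\sup\nolimits_x\varphi)\to\psi&\equiv\inf\nolimits_x(\varphi\to\psi).
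\end{aligned}
$$

*Moreover, $\inf_x\varphi$ is valid iff $\varphi$ is valid. The order duals of these statements also hold.*

## 3 Quantifier Elimination for Both Polarities

### 3.1 Tame Modules

**Definition 3.1 (Tameness).** A module is *$k$-tame* if, for every basic map $F$ and every finite nonempty $S\subseteq W$,

$$F(\inf S)=\inf\{F(\inf T)\mid T\subseteq S,\ 1\le|T|\le k\},$$

and the same holds with $\sup$ in place of $\inf$.

Being 1-tame is exactly the conjunction of the assumptions W+, Wx, and extra of [1], which all seven instances satisfy. A module is $k$-tame whenever each finite meet and join is already attained by $k$ of its arguments. Thus every finite module is $|W|$-tame. Likewise, $[0,\infty]^d$ with nonnegative real $d\times d$ matrices as scalars is $d$-tame.

**Example 3.2.** Let Boolean $2\times2$ matrices act on $\{0,1\}^2$, and let $v$ be the all-ones matrix. Let $\psi(x)$ be $(1,0)$ for $x=0$ and $(0,1)$ otherwise. Then $v\otimes\inf_x\psi(x)\equiv\bot$, but the procedure of [1] returns the valid formula $v\otimes\psi(x)$. The module is 2-tame, and our procedure returns $v\otimes(\psi(x_1)\sqcap\psi(x_2))$, which is not valid.

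### 3.2 Leaves

A formula is *flat* if, for each subformula $Q_x\psi$, the variable $x$ is not free in any subformula of $\psi$ that starts with a quantifier. In particular, all formulas of quantifier depth one are flat.

A quantifier-free formula over lang is *simple* if the base of every power is a fixed word and all its constants $L\in W$ are regular. Here *regular* means that $L\cap\Gamma^*$ is regular and $L\cap\Gamma^\omega$ is $\omega$-regular.

**Definition 3.3 (Leaves).** The following formulas are *leaves*:

- **(L1)** over a numeric or finite module, every flat formula;
- **(L2)** over any module, every flat formula whose bound variables occur only within Boolean expressions $b$;
- **(L3)** over lang, every formula $Q_x\psi$ with $\psi$ simple.

Quantifier-free formulas are leaves, and so are subformulas of leaves. Another example is $\nabla\inf_x((1/2)^x\otimes1)$, which is used in [1] to show that prenexing can fail.

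**Theorem 3.4 (Two-Sided Forms).** *For every leaf $\varphi$, one can compute quantifier-free formulas $\varphi^\downarrow,\varphi^\uparrow$ and tuples of fresh variables $\vec z,\vec z\,'$ such that*

$$\varphi\equiv\inf\nolimits_{\vec z}\varphi^\downarrow\equiv\sup\nolimits_{\vec z\,'}\varphi^\uparrow.$$

This theorem does not need tameness. Sections 4 and 5 establish it. Over prob, the algorithm treats constants as symbols and only needs to know which are $0$ or $\infty$, so arbitrary real constants are allowed. Regular languages are given by automata.

### 3.3 The Procedure

We define $\mathsf{elim}^\downarrow$ by the first applicable row below. Different recursive calls use disjoint fresh variables. For a recursive result $\eta$, let $\eta^{\sqcap k}$ be the meet of $k$ copies of $\eta$ with their fresh variables renamed apart.

| Formula | Result of $\mathsf{elim}^\downarrow$ |
|---|---|
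| quantifier-free $\varphi$ | $\varphi$ |
| $\inf_x\varphi$ | $\mathsf{elim}^\downarrow(\varphi)$ with $x$ replaced by a fresh variable |
| $\triangle\varphi$ | $\triangle\,\mathsf{elim}^\downarrow(\varphi)$ |
| $\varphi\star\psi$ with $\star\in\{\sqcap,\sqcup\}$ | $\mathsf{elim}^\downarrow(\varphi)\star\mathsf{elim}^\downarrow(\psi)$ |
| $\varphi\to\psi$ | $\mathsf{elim}^\uparrow(\varphi)\to\mathsf{elim}^\downarrow(\psi)$ |
| $\varphi\oplus\psi$ | $\mathsf{elim}^\downarrow(\varphi)^{\sqcap k}\oplus\mathsf{elim}^\downarrow(\psi)^{\sqcap k}$ |
| $m\otimes\varphi$ | $m\otimes\mathsf{elim}^\downarrow(\varphi)^{\sqcap k}$ |
| any other leaf $\varphi$ | $\varphi^\downarrow$ |
| any other $\varphi$ | $\varphi$ |

The procedure $\mathsf{elim}^\uparrow$ is the order dual. It exchanges $\inf/\sup$, $\sqcap/\sqcup$, $\triangle/\nabla$, $\to/\leftarrow$, and $\downarrow/\uparrow$.

With $\ell$ ranging over leaves and $\star$ over $\{\sqcap,\sqcup,\oplus\}$, the fragments $\mathcal F_\downarrow$ and $\mathcal F_\uparrow$ are given by

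$$
\begin{aligned}
\varphi_\downarrow&::=\ell\mid\inf\nolimits_x\varphi_\downarrow\mid\triangle\varphi_\downarrow\mid\varphi_\downarrow\star\varphi_\downarrow\mid m\otimes\varphi_\downarrow\mid\varphi_\uparrow\to\varphi_\downarrow,\\
\varphi_\uparrow&::=\ell\mid\sup\nolimits_x\varphi_\uparrow\mid\nabla\varphi_\uparrow\mid\varphi_\uparrow\star\varphi_\uparrow\mid m\otimes\varphi_\uparrow\mid\varphi_\downarrow\leftarrow\varphi_\uparrow.
\end{aligned}
$$

The fragments of [1] result from requiring $\ell$ to be quantifier-free.

**Theorem 3.5 (Soundness and Completeness).** *Let the module be $k$-tame.*

1. *Every formula $\varphi$ satisfies*
$$\varphi\equiv\inf\nolimits_{\vec z}\mathsf{elim}^\downarrow(\varphi)\equiv\sup\nolimits_{\vec z\,'}\mathsf{elim}^\uparrow(\varphi),$$
*where $\vec z$ and $\vec z\,'$ list the fresh variables. Hence $\mathsf{elim}^\downarrow(\varphi)$ is valid iff $\varphi$ is, and $\mathsf{elim}^\uparrow(\varphi)$ is covalid iff $\varphi$ is.*
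2. *The formula $\mathsf{elim}^\downarrow(\varphi)$ is quantifier-free for $\varphi\in\mathcal F_\downarrow$, and $\mathsf{elim}^\uparrow(\varphi)$ is quantifier-free for $\varphi\in\mathcal F_\uparrow$.*

For $k=1$, omitting the row for leaves gives the linear-time procedure of [1]. That row is never reached on the fragments of [1].

### 3.4 Proof Rules

The encodings in [1, Section 5] cover loop-free code, specification statements, unrolling, Park induction, $\kappa$-induction, and $\omega$-invariants. Theorem 3.5 handles all of them, including nested loops.

**Corollary 3.6.** *Over any of the seven instances, take a procedure built from the lower-bound encodings of [1]. Let all preweightings, postweightings, and invariants be quantifier-free. Over lang, let the $\omega$-invariants be simple. Then one can compute a quantifier-free formula that is valid iff the procedure verifies. The dual statement holds for coprocedures.*

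See Appendix A for the proofs.

## 4 Certificates for Flat Formulas

**Definition 4.1 (Certificate).** A *certificate* for $\varphi$ consists of fresh variables $\vec z$ and quantifier-free formulas $\gamma,\eta$ over $\vec z$ and the free variables of $\varphi$, with $\gamma$ crisp. In every state, some value of $\vec z$ must make $\gamma$ true, and every such value must make $\eta$ equal to $\varphi$.

For example, over prob, $\sup_x({?}(x\cdot x\le y)\sqcap x\cdot1)$ has the certificate $\gamma={?}(z^2\le y<(z+1)^2)$, $\eta=z\cdot 1$. Every certificate gives two-sided forms:

$$\varphi\equiv\inf\nolimits_{\vec z}(\gamma\to\eta)\equiv\sup\nolimits_{\vec z}(\gamma\sqcap\eta).\tag{1}$$

### 4.1 Sign Tests

Over prob and nats, let $c_1,\dots,c_h$ be the positive finite weight and scalar constants of the input. Over all other modules, let $h=0$.

An *exponential polynomial* is a formal finite sum of terms $p\,c^q=p\,c_1^{q_1}\cdots c_h^{q_h}$, where $p,q_1,\dots,q_h$ are integer polynomials in the variables. Terms with the same exponent $q$ are collected. A *sign test* is a Boolean combination of conditions $f>0$ for exponential polynomials $f$. It is *polynomial* if all these $f$ are integer polynomials.

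**Lemma 4.2 (Tests).** *The following translations are computable.*

1. *Boolean expressions are equivalent to polynomial sign tests, and conversely.*
2. *Every sign test is expressed by a crisp quantifier-free formula.*
3. *Over a numeric module, $\varphi\sqsubseteq\psi$ is equivalent to a sign test for quantifier-free $\varphi,\psi$.*

### 4.2 Breakpoints

Fix a variable $x$ and call the other variables *parameters*. A finite set $G$ of exponential polynomials is *convex* if the following holds for all parameter values and all natural numbers $s\le t$. Whenever each $g\in G$ has the same sign at $x=s$ and $x=t$, each $g\in G$ has constant sign on $\{s,\dots,t\}$. Signs range over $\{-,0,+\}$.

**Lemma 4.3 (Convex Sets).** *For every exponential polynomial $f$, one can compute a convex set containing $f$.*

The set does not depend on the values of the parameters or of the $c_j$. The difficulty lies in nonlinear exponents, for which taking a finite difference can double the number of terms. We use an induction in the style of Bergelson [6] to show that differencing and rescaling nevertheless reach zero.

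**Lemma 4.4 (Breakpoints).** *Given finitely many sign tests, one can compute a number $r$ and a sign test $\gamma$ in the parameters and fresh variables $z_1,\dots,z_r$ with the following properties. For all parameter values, $\gamma$ has a solution. Every solution satisfies $z_0:=0\le z_1\le\dots\le z_r$, and each given test is constant in $x$ on every interval $[z_i,z_{i+1})$ and on $[z_r,\infty)$. If the given tests are polynomial, so is $\gamma$.*

### 4.3 From Breakpoints to Certificates

Call $\psi$ *piecewise periodic* in $x$ if we can compute $N\ge1$ and finitely many polynomial sign tests with the following property. For fixed parameters, on every interval where the tests are constant, $\psi$ depends only on $x\bmod N$.

**Lemma 4.5 (Periodic Bodies).** *If $\psi$ is quantifier-free and piecewise periodic in $x$, one can compute a certificate for $Q_x\psi$. A quantifier-free $\psi$ is piecewise periodic if the module is finite, or if $x$ occurs only within Boolean expressions.*

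Over numeric modules, we use monotonicity in place of periodicity. An extremum may then fail to be attained, so the certificate also has to express a limit.

**Lemma 4.6 (Numeric Bodies).** *Over a numeric module, one can compute a certificate for $Q_x\psi$ for every quantifier-free $\psi$. It uses no weights or scalars beyond $0,1,\infty$ and those of $\psi$.*

A certificate determines a value exactly. It therefore passes through every connective, including those for which prenexing fails.

**Theorem 4.7.** *One can compute a certificate for every leaf of type (L1) or (L2).*

By (1), this proves Theorem 3.4 for these leaves. The proofs are in Appendix B.

## 5 The Formal-Languages Module

The supremum $\sup_x(\mathtt a^x\otimes\{\varepsilon\})$ is a union of infinitely many disjoint sets, so it is not determined by a few test points. We instead ask, for suitable sets of words, whether some value of $x$ covers them.

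**Lemma 5.1 (Language Tests).** *If $\psi$ is simple, then $\triangle\psi$ and $\nabla\psi$ are piecewise periodic in every variable.*

**Lemma 5.2 (Cells).** *For simple $\psi$, one can compute simple formulas $K_1,\dots,K_s$ in fresh variables $\vec y$, whose values we call cells, with the following property. Every word belongs to a cell that is, in each state, either contained in $\psi$ or disjoint from $\psi$.*

**Theorem 5.3.** *For simple $\psi$ and these $K_j$,*

$$
\begin{aligned}
\sup\nolimits_x\psi&\equiv\inf\nolimits_{\vec y}\bigwedge_j\bigl(K_j\to\sup\nolimits_x\nabla(K_j\sqcap\psi)\bigr),\\
\inf\nolimits_x\psi&\equiv\sup\nolimits_{\vec y}\bigvee_j\bigl(K_j\sqcap\inf\nolimits_x\triangle(K_j\to\psi)\bigr).
\end{aligned}
$$

*Consequently, Theorem 3.4 holds for leaves of type (L3).*

The proofs are in Appendix C.

## 6 Limits of Quantifier Elimination

The rows of our procedure for connectives also apply when quantifier-free formulas contain uninterpreted symbols. For such formulas, tameness is exactly the assumption needed to obtain prenex forms.

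**Proposition 6.1 (Tameness Is Necessary).** *Add uninterpreted symbols $v\in M$, $c\in W$, and $f\colon\mathbb N\to W$, with atoms $f(a)$. Suppose that, for both quantifiers $Q$, each of $v\otimes Q_xf(x)$ and $c\oplus Q_xf(x)$ is equivalent under all interpretations to some $Q_{\vec z}\,\eta$ with $\eta$ quantifier-free. Then the module is $k$-tame for some $k$.*

Theorem 3.5 decides nothing about a supremum placed in front of a flat formula when the goal is validity. In general, such a supremum cannot be removed.

**Proposition 6.2 (Nesting).** *Over prob and over nats, no algorithm maps every closed formula $\sup_x\varphi$, with $\varphi$ of quantifier depth one, to a quantifier-free formula with the same validity. Here input and output have constants in $\mathbb Q\cup\{\infty\}$.*

The restriction on powers in (L3) is also needed.

**Proposition 6.3 (Nested Powers).** *Over $\Gamma=\{\mathtt a,\mathtt b\}$, the formula $\inf_x((\mathtt a^y\odot\mathtt b)^x\otimes\top)$ is not equivalent to any $\sup_{\vec z}\eta$ where $\eta$ is quantifier-free and has regular constants.*

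The proofs are in Appendix D.

## 7 Related Work

The closest result is that of Ahrens et al. [1]. We take from them the logic, Lemma 2.1, and the top-down organization of the procedure. They also give additional prenexing laws for attained extrema. Those laws move quantifiers, but do not remove a leading supremum from a validity problem.

Batz, Katoen, and Orhan [4] eliminate arbitrary quantifier prefixes from piecewise linear quantities over rational variables, and introduce no fresh variables. Elimination methods also exist for Presburger arithmetic with exponentiation to base two [5]. These results allow deeper nesting than ours. We allow multiplication of integer variables, several bases, and polynomial exponents, for which unrestricted nesting is impossible.

Frohn et al. [10] use root bounds and eventual signs of poly-exponential expressions to remove an innermost quantifier when analysing linear loops. This is the closest technique we know to Section 4. Lemma 4.3 is a discrete analogue of Thom's lemma [2], and its termination argument is Bergelson's PET induction [6]. Test points with periodic offsets go back to Cooper [9]. The sufficient condition for tameness is the classical notion of finite breadth [7]. Section 5 builds on the connection between bounded languages and semilinear sets [11, 14].

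For rational constants, one could also evaluate flat formulas by an algorithm and encode that algorithm through Matiyasevich's theorem [12]. Our certificates avoid this encoding and are uniform in arbitrary real constants. On the negative side, Matiyasevich and Robinson [13] represent all recursively enumerable sets with quantifier depth three. Proposition 6.2 uses sums of weights together with a standard square-root pairing, which appears for instance in [16].

## 8 Conclusion

We extended quantifier elimination for wHeyLo to tame modules and to leaves containing quantifiers of either polarity. Under the conditions of Corollary 3.6, this covers every proof rule of [1]. The new cases can produce very large formulas, and we have not implemented them. As in [1], the output may contain nonlinear integer arithmetic, so elimination does not by itself decide validity. Future work includes smaller certificates and flat formulas over matrix modules.

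## References

1. E. Ahrens, S. Rode, P. Schröer, J.-P. Katoen. Towards a Deductive Verification Infrastructure for Weighted Programming. arXiv:2608.18971, 2026.
2. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
3. K. Batz, A. Gallus, B. L. Kaminski, J.-P. Katoen, T. Winkler. Weighted Programming. *Proc. ACM Program. Lang.* 6 (OOPSLA1), 2022.
4. K. Batz, J.-P. Katoen, N. Orhan. Quantifier Elimination and Craig Interpolation, Quantitatively. arXiv:2501.15156. Conference version in FoSSaCS 2025.
5. M. Benedikt, D. Chistikov, A. Mansutti. The Complexity of Presburger Arithmetic with Power or Powers. arXiv:2305.03037, 2023.
6. V. Bergelson. Weakly Mixing PET. *Ergodic Theory Dynam. Systems* 7, 1987.
7. G. Birkhoff. *Lattice Theory*, 3rd ed. AMS, 1967.
8. J. R. Büchi. On a Decision Method in Restricted Second Order Arithmetic. In *Logic, Methodology and Philosophy of Science*, 1962.
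9. D. C. Cooper. Theorem Proving in Arithmetic without Multiplication. *Machine Intelligence* 7, 1972.
10. F. Frohn, J. Giesl, P. Giesl, N. Lommen. On Deciding Constant Runtime of Linear Loops. arXiv:2601.08492, 2026.
11. S. Ginsburg, E. H. Spanier. Bounded ALGOL-like Languages. *Trans. Amer. Math. Soc.* 113, 1964.
12. Yu. Matiyasevich. Enumerable Sets Are Diophantine. *Soviet Math. Dokl.* 11, 1970.
13. Yu. Matiyasevich, J. Robinson. Two Universal 3-Quantifier Representations of Recursively Enumerable Sets. 1974. English translation: arXiv:0802.1052.
14. R. Parikh. On Context-Free Languages. *J. ACM* 13, 1966.
15. P. Schröer, K. Batz, B. L. Kaminski, J.-P. Katoen, C. Matheja. A Deductive Verification Infrastructure for Probabilistic Programs. *Proc. ACM Program. Lang.* 7 (OOPSLA2), 2023.
16. Z.-W. Sun. Mixed Quantifier Prefixes over Diophantine Equations with Integer Variables. arXiv:2103.08302, 2021.
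17. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

## A Proofs of Section 3: Quantifier Elimination for Both Polarities

Theorem 3.4 follows from Theorems 4.7 and 5.3, whose proofs do not use this appendix.

**Lemma A.1.** *In a $k$-tame module, every basic map $F$ and every sequence $(p_i)$ satisfy*

$$F(\inf\nolimits_i p_i)=\inf\nolimits_{i_1,\dots,i_k}F(p_{i_1}\sqcap\dots\sqcap p_{i_k}),$$

*and dually for suprema.*

*Proof.* The sequence $d_n=p_0\sqcap\dots\sqcap p_n$ descends to $\inf_ip_i$, so $F(\inf_ip_i)=\inf_nF(d_n)$. By tameness, $F(d_n)$ is the meet of the values $F(p_{i_1}\sqcap\dots\sqcap p_{i_k})$ with all $i_j\le n$. Taking the infimum over $n$ gives the claim. The dual proof is the same. ∎

**Proof of Theorem 3.5.** We prove the equivalences in (1) for both procedures by simultaneous induction on $\varphi$. By duality, it suffices to treat the rows of $\mathsf{elim}^\downarrow$.

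- *Case $\varphi$ is returned unchanged.* There is nothing to prove.
- *Case $\inf_x$.* Apply the induction hypothesis and rename the bound variable.
- *Cases $\triangle,\sqcap,\sqcup,\to$.* Apply the induction hypothesis to the arguments. Their fresh variables are disjoint, so Lemma 2.1 moves all of them to the front as infima.
- *Case $m\otimes\psi$.* In a fixed state, $m$ denotes a scalar that does not depend on the fresh variables. Apply Lemma A.1 to the countably many values of $\mathsf{elim}^\downarrow(\psi)$.
- *Case $\oplus$.* Apply Lemma A.1 to the first argument with the second fixed, and then to the second argument.
- *Case leaf.* This is Theorem 3.4.

The statements on validity and covalidity follow by stripping the prefix with Lemma 2.1.

For (2), we again use simultaneous induction. Let $\varphi\in\mathcal F_\downarrow$. If $\varphi$ is not a leaf, its root matches a recursive row, and the arguments lie in the fragments required by that row. If $\varphi$ is a leaf, then either a quantifier-free formula is returned at once, or the procedure recurses into subformulas. These are leaves and so belong to both fragments. The case $\mathcal F_\uparrow$ is dual. ∎

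**Proof of Corollary 3.6.** A procedure with preweighting $\rho$, body $C$, and postweighting $\psi$ verifies iff $\rho\to\mathsf{vp}[C](\psi)$ is valid, where $\mathsf{vp}$ is the transformer of [1, Section 4].

The encoding of an $\omega$-invariant $I$ has the value $\sup_nI(n)$ for every postweighting [1, Section 5.5]. We use this formula as its $\mathsf{vp}$. It is a leaf of type (L1) or (L3).

All other statements in the lower-bound encodings, including those in the auxiliary procedures of the $\omega$-rule, act by the following operations:

- capture-avoiding substitution of an arithmetic expression;
- $m\otimes(\cdot)$, $\inf_x$, or $\triangle$;
- combining two branches by $\oplus$ or $\sqcap$;
- $\chi\sqcap(\cdot)$, $\chi\sqcup(\cdot)$, or $\chi\to(\cdot)$ for quantifier-free $\chi$.

Each preserves $\mathcal F_\downarrow$. So the verification condition lies in $\mathcal F_\downarrow$, and Theorem 3.5 applies with $k=1$.

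For coprocedures, first rewrite each guard implication ${?}(b)\to\chi$ as ${?}(\neg b)\sqcup\chi$. The dual argument then applies. ∎

## B Proofs of Section 4: Certificates for Flat Formulas

**Proof of Lemma 4.2.** (1) Split into two cases at each truncated subtraction, starting with the innermost ones. Every arithmetic expression then becomes an integer polynomial in each case, and every Boolean expression becomes a polynomial sign test. Conversely, $p>0$ is equivalent to $p^-<p^+$, where $p=p^+-p^-$ and both parts have natural coefficients.

(2) For $h=0$, use (1). Otherwise, consider a condition $f>0$. Multiply $f$ by a suitable $c^q$ so that all exponents have natural coefficients. This preserves signs. Write the result as $f^+-f^-$, where all polynomials occurring in $f^\pm$ have natural coefficients. Both parts are finite-valued sums of formulas $p\cdot((c_1^{q_1}\odot\dots\odot c_h^{q_h})\otimes1)$. Hence $[f^+\sqsubseteq f^-]\to\bot$ expresses $f>0$.

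(3) Call a function from states to $[0,\infty]$ *piecewise* if sign tests partition the states into finitely many sets, on each of which the function is $\infty$ or an exponential polynomial. Such functions are closed under sums, under products (split on whether a factor is zero), and under case distinctions by sign tests. A comparison of two of them is a sign test.

Arithmetic expressions are piecewise by (1). Over prob and nats, induction shows that a monoid expression is $0$ or of the form $c^q$ in each of finitely many cases given by polynomial sign tests. For $m^a$, split on $a=0$ and use $(c^q)^p=c^{pq}$. Over trop, the same induction gives $\infty$ or an integer polynomial.

Every connective of a numeric module is a sum, a product, or a case distinction by comparisons. So all quantifier-free formulas are piecewise. ∎

**Proof of Lemma 4.3.** Put $\Delta f=f[x\mapsto x+1]-f$. If $G$ is convex and contains $c^qf$ or $\Delta f$, then $G\cup\{f\}$ is convex. In the first case, $f$ has the same sign as $c^qf$. In the second, if all signs agree at $s$ and $t$, then $\Delta f$ has constant sign between them. So $f$ is monotone there, and its sign is constant too.

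The set $\{0\}$ is convex. It therefore suffices to reduce $f$ to $0$ by finitely many applications of $\Delta$ and multiplications by terms $c^q$. The intermediate results, together with $f$ and $0$, then form the required set.

Regard each exponent $q$ as a polynomial in $x$ whose coefficients are $h$-tuples of integer polynomials in the parameters. Let $D$ bound the degrees in $x$ of the exponents of $f$. For $1\le d\le D$, let $\nu_d(f)$ be the number of distinct leading coefficients among the exponents of degree $d$. We use induction on $(\nu_D,\dots,\nu_1)$ in the lexicographic order.

The shift $x\mapsto x+1$ preserves the degree and the leading coefficient of an exponent. Hence $\Delta$ increases no $\nu_d$. The terms whose exponents do not contain $x$ form a polynomial in $x$, and $\Delta$ creates no such terms from the others. So finitely many applications of $\Delta$ give some $g$ without such terms.

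If $g=0$, we are done. Otherwise choose an exponent $q_0$ of $g$ of least degree $d\ge1$, with leading coefficient $\lambda_0$, and pass to $c^{-q_0}g$. Exponents of degree above $d$ keep their degrees and leading coefficients. An exponent of degree $d$ with leading coefficient $\lambda\neq\lambda_0$ gets the leading coefficient $\lambda-\lambda_0$. Those with leading coefficient $\lambda_0$ drop in degree.

Thus $\nu_d$ decreases by one while $\nu_{d+1},\dots,\nu_D$ are unchanged, and the induction hypothesis applies. ∎

**Lemma B.1 (Eventual Signs).** *For fixed parameters, an exponential polynomial $f$ has constant sign for all large $x$. For each of the three signs, one can compute a sign test in the parameters stating that it is this eventual sign.*

*Proof.* Expand

$$f=\sum_iA_i\,x^{e_i}\prod_{d=1}^DB_{i,d}^{\,x^d}.$$

Here $A_i$ is an exponential polynomial in the parameters, and $B_{i,d}$ has the form $c^q$ with $q$ free of $x$. For fixed parameters, call $(B_{i,D},\dots,B_{i,1},e_i)$ the *type* of term $i$.

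If the type of $i$ is lexicographically smaller than that of $j$, then

$$\sum_dx^d\log(B_{i,d}/B_{j,d})+(e_i-e_j)\log x\longrightarrow-\infty .$$

So, apart from their coefficients, term $i$ is negligible compared with term $j$.

Add up the coefficients $A_i$ within each type. If all these sums vanish, $f$ is zero for all $x$. Otherwise its eventual sign is that of the nonzero sum with the largest type. There are finitely many possible orderings of the types, ties included, and each is a sign test. The sign conditions on the sums are also sign tests. ∎

**Proof of Lemma 4.4.** Finite unions of convex sets are convex. By Lemma 4.3, we can thus compute a convex $G$ containing all exponential polynomials of the given tests. Put $r=3^{|G|}$, and let $\gamma$ state the following:

- $z_i\le z_{i+1}$ for all $i<r$;
- if $z_i<z_{i+1}$, then each $g\in G$ has the same sign at $z_i$ and at $z_{i+1}-1$;
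- each $g\in G$ has its eventual sign at $z_r$.

This is a sign test by Lemma B.1. If it holds, convexity makes all signs constant on each bounded interval. For $[z_r,\infty)$, apply convexity to $z_r$ and arbitrarily large $t$.

For existence, convexity implies that the numbers with a given sign vector form an interval. So $\mathbb N$ splits into at most $r$ such intervals. Their left endpoints, with the last one repeated as needed, satisfy $\gamma$.

On polynomial input, none of these constructions introduces an exponential term. ∎

**Proof of Lemma 4.5.** Apply Lemma 4.4 to the tests witnessing periodicity, and express $\gamma$ as a formula by Lemma 4.2. If $\gamma$ holds, the values of $\psi(x)$ for $x\in\mathbb N$ are exactly the values $\psi(z_i+j)$ with $0\le i\le r$ and $0\le j<N$. Take their join or meet as $\eta$.

If $x$ occurs only within Boolean expressions, use these expressions as tests and take $N=1$.

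Now let $|W|=n$ and $N=n!$. Every map $g\colon W\to W$ satisfies $g^i=g^j$ when $i,j\ge n$ and $i\equiv j\pmod N$. The action of $m^a$ is an $a$-fold iterate, and $a\cdot\chi$ is the $a$-fold iterate of $\chi\oplus(\cdot)$ applied to $0$. Hence the value of $\psi$ is determined by the truth values of its Boolean expressions and by the pairs $(\min(a,n),\,a\bmod N)$ for its exponents and multipliers $a$.

Take as tests the Boolean expressions of $\psi$, the comparison $a_1<a_2$ for every subterm $a_1\mathbin{\dot-}a_2$, and $a=0,\dots,a=n-1$ for every exponent and multiplier $a$. On an interval where these are constant, $\min(a,n)$ is constant and $a$ is an integer polynomial in $x$. So $a\bmod N$ depends only on $x\bmod N$. ∎

**Proof of Lemma 4.6.** Apply Lemma 4.4 to the tests $\psi(x)\sqsubseteq\psi(x+1)$ and $\psi(x+1)\sqsubseteq\psi(x)$, and over prob also to the tests listed below. By Lemma 4.2, these are sign tests and the resulting $\gamma$ can be written as a formula.

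Suppose that $\gamma$ holds. Then $\psi$ is monotone on each closed interval $[z_i,z_{i+1}]$. On $[z_r,\infty)$ it is constant or strictly monotone, and so has a limit $\lambda$ in $[0,\infty]$. Therefore

$$\sup\nolimits_x\psi=\lambda\sqcup\bigvee_{i=0}^r\psi(z_i),\qquad\inf\nolimits_x\psi=\lambda\sqcap\bigwedge_{i=0}^r\psi(z_i).$$

It remains to express $\lambda$ without quantifiers.

*Case nats or trop.* A strictly monotone infinite sequence in $\mathbb N\cup\{\infty\}$ tends to $\infty$. So $\lambda$ is $\psi(z_r)$ if $\psi(z_r)=\psi(z_r+1)$, and is $\infty$ otherwise.

*Case prob.* A *monomial* is a formula $a\cdot(m\otimes w)$, and a *branch* is a finite sum of monomials. We compute a finite set of branches such that, in every state, $\psi$ equals one of them:

- A constant $w$ has the branch $1\cdot(1\otimes w)$.
- Formulas starting with ${?}$, $\triangle$, or $\nabla$ have the branches $0$ and $\infty$.
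- For $\sqcap,\sqcup,\to,\leftarrow$, take $0$, $\infty$, and the branches of both arguments.
- For $\oplus$, take all pairwise sums.
- For $a\cdot(\cdot)$ and $m\otimes(\cdot)$, distribute the factor over each branch.

The additional tests are $\psi(x)=\beta(x)$ for each branch $\beta$, and both comparisons between $\mu(x)$ and $\mu(x+1)$ for each monomial $\mu$ of a branch. Thus each $\mu$ is constant or strictly monotone on $[z_r,\infty)$.

Fix the parameters. The case distinctions for $a$ and $m$ in Lemma 4.2 are polynomial, so they stabilize as $x$ grows. Hence $\mu$ is eventually constant, or eventually equals $p(x)e^{q(x)}$ for real polynomials $p,q$ that are not both constant, with $p$ eventually positive. In the latter case it tends to $0$ or $\infty$. Its limit is therefore given by the quantifier-free case distinction

$$
\lambda_\mu=\begin{cases}\infty&\text{if }\mu(z_r)<\mu(z_r+1),\\ \mu(z_r)&\text{if }\mu(z_r)=\mu(z_r+1),\\0&\text{otherwise.}\end{cases}
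$$

At least one branch agrees with $\psi$ at $z_r$, and every such branch agrees with $\psi$ on all of $[z_r,\infty)$. Limits in $[0,\infty]$ commute with finite sums, so

$$\lambda=\bigvee_\beta\Bigl([\psi(z_r)=\beta(z_r)]\sqcap\bigoplus_{\mu\text{ in }\beta}\lambda_\mu\Bigr).$$

No weights or scalars other than $0,1,\infty$ were introduced. ∎

**Proof of Theorem 4.7.** We use structural induction. A quantifier-free $\varphi$ has the certificate $\gamma=\top$, $\eta=\varphi$. For a connective, take certificates of its arguments with disjoint fresh variables, form the meet of their conditions, and apply the connective to their values.

Now consider $Q_x\psi$. Let $\psi_1,\dots,\psi_t$ be the maximal subformulas of $\psi$ that start with a quantifier, with certificates $(\vec z_i,\gamma_i,\eta_i)$ over disjoint fresh variables. By flatness, $x$ occurs in none of the $\gamma_i,\eta_i$.

Replace each $\psi_i$ by $\eta_i$ to obtain a quantifier-free $\psi'$. In case (L2), $x$ still occurs only within Boolean expressions. So Lemma 4.5 or 4.6 gives a certificate $(\vec z,\gamma,\eta)$ for $Q_x\psi'$.

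The condition $\gamma_1\sqcap\dots\sqcap\gamma_t\sqcap\gamma$ can be satisfied in every state, by choosing first the $\vec z_i$ and then $\vec z$. Whenever it holds, the $\gamma_i$ hold for every value of $x$. Hence $Q_x\psi=Q_x\psi'=\eta$. This condition and $\eta$ form the required certificate. ∎

## C Proofs of Section 5: The Formal-Languages Module

We use three standard facts.

- Regular languages of finite and infinite words are effectively closed under Boolean operations and left quotients $u^{-1}L$. Each has finitely many left quotients, and emptiness is decidable [8].
- The letter-count vectors of a regular language of finite words are effectively definable in Presburger arithmetic [14].
- Every Presburger formula is effectively equivalent to a Boolean combination of linear inequalities and congruences [9].

A *pattern* is an expression $\pi=u_1^{a_1}\cdots u_t^{a_t}$ with $t\ge0$, nonempty words $u_i$, and arithmetic expressions $a_i$. A *periodic test* is a Boolean combination of conditions $p>0$ and $N\mid p$, for integer polynomials $p$ and constants $N\ge1$. A bar denotes complement in $\Gamma^\infty$.

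**Lemma C.1.** *For a Boolean combination of sets $\pi_iL_i$, with patterns $\pi_i$ and regular $L_i$, one can compute a periodic test expressing its nonemptiness.*

*Proof.* Replace each occurrence of an exponent by its own variable $e_l$. It suffices to find a Presburger formula in these variables. We can then eliminate its quantifiers and substitute the exponents back, splitting at truncated subtractions.

We have $\overline{\pi L}=\pi\overline L\cup\overline{\pi\Gamma^\infty}$. By considering the first block of $\pi$ that a word fails to match, we also have

$$\overline{\pi\Gamma^\infty}=\bigcup_{l\le t}\ \bigcup_{j<e_l}u_1^{e_1}\cdots u_{l-1}^{e_{l-1}}u_l^{\,j}\;\overline{u_l\Gamma^\infty}.$$

Using disjunctive normal form and existential quantifiers for the indices $j$, it therefore suffices to treat conditions $\bigcap_i\pi_iL_i\ne\emptyset$. We may again take all exponents to be separate variables.

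For each $i$, build a nondeterministic finite automaton with two phases. It first reads a word of $u_1^*\cdots u_t^*$, where the $u_l$ are the bases of $\pi_i$, using one loop for each base. It then switches to tracking the quotient of $L_i$ by the remaining input.

Let the product automaton accept a finite word if all components have switched and their current quotients have a common element. Then $\bigcap_i\pi_iL_i\ne\emptyset$ holds iff there is an accepting run whose numbers of completed loops are the given exponents. Indeed, a word in the intersection gives such a run on the longest of the words $\pi_i$. Conversely, the input of such a run, followed by a common element of the quotients, lies in the intersection.

The accepting transition sequences form a regular language, and loop counts are sums of transition counts. So Parikh's theorem gives the Presburger formula. ∎

**Lemma C.2.** *For simple $\psi$, one can compute a finite partition of the states by periodic tests such that, on each part, $\psi$ is a Boolean combination of sets $\pi L$ with $\pi$ a pattern and $L$ regular.*

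*Proof.* We use induction on $\psi$. Constants have the required form. The connectives $\oplus,\sqcap,\sqcup,\to,\leftarrow$ are Boolean operations on sets. For ${?}(b)$ and $a\cdot\chi$, split on $b$ and on $a=0$.

After splitting on its guards, a monoid expression of $\psi$ is a pattern $\pi$. Push it inwards using $\pi(X\cup Y)=\pi X\cup\pi Y$ and $\pi\overline X=\pi\Gamma^\infty\setminus\pi X$.

For $\nabla\chi$ and $\triangle\chi$, apply Lemma C.1 to the representations of $\chi$ and $\overline\chi$, respectively, and split on the result. ∎

**Proof of Lemma 5.1.** By Lemmas C.1 and C.2, the truth of $\nabla\psi$ or $\triangle\psi$ is a periodic test. Take its inequalities as the sign tests, and a common multiple of its moduli as $N$. ∎

**Proof of Lemma 5.2.** Concatenate the lists of bases of all patterns from Lemma C.2 into one list $u_1,\dots,u_t$. We may assume $t\ge1$. There is a finite set $\mathcal L$ of regular languages such that, in every state, $\psi$ is a Boolean combination of sets $qL$ with $q\in u_1^*\cdots u_t^*$ and $L\in\mathcal L$.

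Let $P$ be the set of prefixes of words in $u_1^*\cdots u_t^*$. It consists of the words $u_1^{y_1}\cdots u_l^{y_l}u'$ with $1\le l\le t$ and $u'$ a prefix of $u_l$. Consider the finite Boolean algebra generated by the left quotients of the languages in $\mathcal L$ and by the sets $\alpha\Gamma^\infty$ for $\alpha\in\Gamma$. Let the $K_j$ be the finitely many formulas

$$(u_1^{y_1}\odot\dots\odot u_l^{y_l}\odot u')\otimes A,$$

where $A$ is an atom of this algebra or is $\{u_l^\omega\}$. These formulas are simple. Let $w\in\Gamma^\infty$.

*Case $w$ has a longest prefix $p$ in $P$.* Write $w=pw'$, and let $A$ be the atom containing $w'$. Either $A=\{\varepsilon\}$, or all words of $A$ have the same first letter. As $P$ is closed under prefixes, $p$ is the longest prefix in $P$ of every word of the cell $pA$.

Consider a set $qL$ as above. If $q$ is not a prefix of $p$, then $qL$ is disjoint from $pA$. If $p=qq'$, then $pw''\in qL$ iff $w''\in q'^{-1}L$, and this has the same truth value for all $w''\in A$. So $pA$ is contained in or disjoint from each $qL$, and hence each value of $\psi$.

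*Case $w$ has infinitely many prefixes in $P$.* Take the automaton for $u_1^*\cdots u_t^*$ with one loop per base. It has a run on every prefix of $w$, so by König's lemma it has an infinite run on $w$. This run eventually stays in one loop. Hence $w=u_1^{y_1}\cdots u_l^{y_l}u_l^\omega$ for some $l$ and $\vec y$. The singleton $\{w\}$ is then a cell with the required property. ∎

**Proof of Theorem 5.3.** Fix the parameters. The first right-hand side is the complement of the union of those cells that are disjoint from $\psi(x)$ for all $x$. This union is contained in $\overline{\bigcup_x\psi(x)}$. Conversely, if $w$ lies in no $\psi(x)$, its cell from Lemma 5.2 is disjoint from every $\psi(x)$. This proves the first equivalence.

The second right-hand side is the union of the cells contained in every $\psi(x)$. By Lemma 5.2, it equals $\bigcap_x\psi(x)$.

By Lemmas 5.1 and 4.5, the quantified subformulas over $x$ on both right-hand sides have certificates. In the first equivalence, insert their infimum forms from (1) and apply Lemma 2.1. This writes $\sup_x\psi$ as a block of infima followed by a quantifier-free formula. It already has the required supremum form, up to renaming $x$. The argument for $\inf_x\psi$ is dual. ∎

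## D Proofs of Section 6: Limits of Quantifier Elimination

**Proof of Proposition 6.1.** Let $k\ge1$ bound the number of occurrences of $f$ in each of the four formulas $\eta$. Let $F$ be a basic map and $S\subseteq W$ be finite and nonempty. Interpret $v$ or $c$ according to $F$, choose $f$ with range $S$, and fix a state. By assumption, $F(\inf S)=\inf_{\vec z}\eta_f$, where the subscript records the interpretation.

For a fixed value of $\vec z$, the formula $\eta$ evaluates $f$ at no more than $k$ arguments, and these arguments do not depend on $f$. Let $T\subseteq S$ be the set of values read, or any singleton in $S$ if none is read. Choose $f'$ with range $T$ that agrees with $f$ at these arguments. Then

$$\eta_f(\vec z)=\eta_{f'}(\vec z)\sqsupseteq F(\inf\nolimits_xf'(x))=F(\inf T).$$

Taking the infimum over $\vec z$ shows that the left side in Definition 3.1 is at least the right side. The converse holds by monotonicity. The argument for suprema is dual. ∎

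**Proof of Proposition 6.2.** Let $P$ be an integer polynomial in $t$ variables. We construct a crisp formula $\varphi(x)$ of quantifier depth one such that $\sup_x\varphi$ is valid iff $P$ has a zero in $\mathbb N^t$.

For $0\le j\le t$, put $\xi_j=x^{1/2^j}$ and $Y_j=\lfloor\xi_j\rfloor$. Then $Y_j=\lfloor\sqrt{Y_{j-1}}\rfloor$, so the numbers $n_j=Y_{j-1}-Y_j^2$ are natural. Every tuple $(n_1,\dots,n_t)$ arises from some $x$: choose $Y_t>\max_jn_j$, set $Y_{j-1}=Y_j^2+n_j$, and take $x=Y_0$. It therefore suffices to express $R(Y)=0$, where

$$R(X_0,\dots,X_t)=P(X_0-X_1^2,\dots,X_{t-1}-X_t^2).$$

Let $L$ be a linear form with natural coefficients, and let $e,d\in\mathbb N$. The condition $y+e\le L(\xi)$ is semialgebraic in $(x,y)$. By real quantifier elimination [17], we can compute an equivalent Boolean expression. Define

$$E_{L,e,d}=\sup\nolimits_y\bigl({?}(y+e\le L(\xi))\sqcap y^d\cdot1\bigr).$$

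Then $E_{L,0,1}=\lfloor L(\xi)\rfloor$. In particular, each $Y_j$, and hence each sum $L(Y)+e$, is expressed by a formula of depth at most one. Since $0\le\lfloor L(\xi)\rfloor-L(Y)\le L(1,\dots,1)$, we have

$$L(Y)^d=\bigvee_{e=0}^{L(1,\dots,1)}\bigl([E_{L,0,1}=L(Y)+e]\sqcap E_{L,e,d}\bigr),$$

which again has depth one.

For $d\ge1$, the polarization identity gives

$$d!\,X_{j_1}\cdots X_{j_d}=\sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}\Bigl(\sum_{i\in S}X_{j_i}\Bigr)^d.$$

So a positive multiple of $R$ is an integer combination of $1$ and such powers $L^d$. Moving the negative terms to the other side turns $R(Y)=0$ into an equality between sums of formulas of depth at most one. This equality is $\varphi$.

A quantifier-free formula with rational constants can be evaluated in any state, so its non-validity is semidecidable. An algorithm as in the statement would thus make the absence of zeros of $P$ semidecidable. The existence of zeros is semidecidable too. This contradicts the undecidability of polynomial equations over $\mathbb N$ [12]. ∎

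**Proof of Proposition 6.3.** The formula has the value $\{w_y\}$, where $w_y=(\mathtt a^y\mathtt b)^\omega$. Suppose that it is equivalent to $\sup_{\vec z}\eta$. Then for each $y$, some instance of $\eta$ equals $\{w_y\}$.

Let $\mathcal B$ be the finite Boolean algebra generated by the left quotients of the constants of $\eta$. By structural induction, each instance of $\eta$ is a finite Boolean combination of sets $uL$, where $u$ is a word and $L$ is $\Gamma^\infty$ or a constant of $\eta$. If a word $p$ is longer than all these $u$, then each $p^{-1}(uL)$ is empty or a quotient of $L$. So the quotient of the instance by $p$ lies in $\mathcal B$.

Taking for $p$ a large power of $\mathtt a^y\mathtt b$ gives $\{w_y\}\in\mathcal B$ for every $y$. These sets are pairwise distinct, which contradicts the finiteness of $\mathcal B$. ∎
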